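# How Many Policies Does a Robust MDP Need? Tight Size Bounds and Approximation for Policy Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio for a robust Markov decision process is a finite set of policies, one of which should be nearly optimal in each plausible environment. Finding the best portfolio of a given size is $\exists\forall\mathbb R$-complete. We determine how large portfolios must be and how well they can be constructed in polynomial time. For convex uncertainty of dimension $d$ and effective horizon $H$, the worst-case normalized regret of the best $k$ policies is $\Theta_d(\min\{1,Hk^{-2/d}\})$. The bound is independent of the numbers of states and actions, and it needs neither rectangularity nor a lower bound on probabilities. A deterministic polynomial-time algorithm attains it. For interval uncertainty, the dependence on $H$ drops to at most $\log^2H$. Finally, for a fixed number $d$ of parameters in a box and a fixed regret target, the smallest portfolio can be approximated within a factor $O(H^{d/2+\eta})$ for every $\eta>0$, with a factor $1+\eta$ of slack in regret. The factor $H^{d/2-\eta}$ is NP-hard to achieve.

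## 1 Introduction

A robust Markov decision process (RMDP) describes a system whose transition probabilities are only known to lie in an uncertainty set. When the true dynamics can be identified after deployment, it pays to prepare several policies and choose among them later. Engelen, Junges, Pérez, and Suilen (2026) call such a set an *adaptive policy portfolio*. They measure it by its *robust regret*: the worst case, over all dynamics, of the gap between the optimal value and the value of the best member.

Their findings point in two directions. Deciding whether $k$ policies can meet a regret threshold is $\exists\forall\mathbb R$-complete. Yet in their experiments a few heuristically chosen policies remove most of the regret, in models with two uncertain parameters and up to 1,813 states. This leaves two basic questions. How many policies are needed? Can a portfolio of about that size be found efficiently?

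A small example shows that the obvious construction is inadequate. Three actions succeed with probabilities $\theta$, $1-\theta$, and $\frac12+\frac h4$, where $\theta\in[0,1]$ is unknown. Cut $[0,1]$ into an even number of cells of width $h$, and collect an optimal action for each midpoint. The third action is never collected, so the regret at $\theta=\frac12$ is of order $h$. With $d$ parameters, a grid of $k$ midpoints therefore guarantees only order $k^{-1/d}$.

We show that the correct rate is the square of this, and that the horizon $H=1/(1-\gamma)$ enters linearly. Equivalently, for small $\varepsilon$, regret $\varepsilon$ requires
$$\Theta_d\big((H/\varepsilon)^{d/2}\big)$$
policies in the worst case. Table 1 collects the results.

| Quantity | Uncertainty | Upper bound | Lower bound |
|---|---|---|---|
| Regret of the best $k$ policies | convex, dimension $d$ | $O(d^2Hk^{-2/d})$ | $\Omega(\min\{1/d,\ Hk^{-2/d}\})$ |
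| Regret of the best $k$ policies | intervals, dimension $d$ | $O(d^4\log^2(H)\,k^{-2/d})$ | $\Omega(k^{-2/d})$ |
| Approximation ratio for portfolio size | box, fixed $d$ and $\varepsilon$ | $O(H^{d/2+\eta})$ | $H^{d/2-\eta}$ is NP-hard |

*Table 1: Size and approximability of portfolios. The first row is Theorems 1 and 2, and Theorem 4 attains it in polynomial time. The second row is Theorem 3. The third is Theorems 5 and 6.*

The two factors of the size bound behave differently. An efficient algorithm can avoid almost all of $\varepsilon^{-d/2}$ on instances that do not need it. The factor $H^{d/2}$ counts the environments that one trajectory can tell apart. Unless P = NP, no efficient algorithm can avoid it, even when one policy suffices.

**Contributions.**

1. We determine the worst-case regret of $k$ policies, up to a factor polynomial in $d$ alone (Theorems 1 and 2).
2. We show that interval uncertainty, which does not make regret certification tractable, reduces the dependence of portfolio size on the horizon exponentially (Theorem 3).
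3. We attain the optimal rate in time polynomial in the input and $k$, with $d$ part of the input (Theorem 4).
4. We determine the exponent of the best polynomial-time approximation ratio for portfolio size (Theorems 5 and 6).

Sections 3 and 4 state the theorems and outline the arguments. The appendices contain the full proofs.

### Related Work

Engelen et al. (2026) classify exact certification and synthesis. Their practical construction clusters policies that are optimal at grid midpoints. Lutz, Vos, Spaan, and Lukina (2026) study finitely many environments, prove NP-hardness already for $k=1$, and give an exact branch-and-bound method. Neither gives a rate in $k$. Preiss and Sukhatme (2021) pose the corresponding covering question for continuous families of control tasks and settle it for scalar linear-quadratic problems. For RMDPs, the simulation lemma (Kearns and Singh 2002) gives regret $O_d(Hk^{-1/d})$.

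The exponent $2/d$ is classical in the approximation of convex bodies (Dudley 1974; Bronshtein and Ivanov 1975), including by adaptive schemes (Kamenev 1992). Gaubert, McEneaney, and Qu (2011) obtain it asymptotically for approximating smooth semiconvex value functions by maxima of quadratics. Our local packing argument belongs to this line of work. Applied with standard derivative bounds, it gives a factor $H^2$. The sharp factor $H$ needs a variance argument as in Azar, Munos, and Kappen (2013), and a cover adapted to the boundary of the uncertainty set. Our cover is an analogue of the Dubiner-metric covers of Dai and Prymak (2022), with a different proof and explicit dependence on $d$.

Adding a policy only when the stored ones are inadequate is familiar from policy caches for varying rewards (Nemecek and Parr 2021).

## 2 Problem Statement

**Definition 1 (RMDP).** An RMDP is a tuple $(S,A,\mathcal U,R,s_\iota,\gamma)$ with finite state and action sets, rewards $R:S\times A\to\mathbb R$, initial state $s_\iota$, and discount $\gamma\in[\frac12,1)$. The set $\mathcal U\subseteq\mathbb R^{S\times A\times S}$ is compact and convex. For every *realization* $u\in\mathcal U$, each *row* $u(s,a,\cdot)$ is a probability distribution. The *dimension* $d\ge1$ is the affine dimension of $\mathcal U$, and the *horizon* is $H=1/(1-\gamma)$.

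We scale rewards so that $|R|\le1-\gamma$. All values then lie in $[-1,1]$. For unscaled rewards, multiply every regret bound by $V_{\max}=H\max|R|$.

**Types of uncertainty.** In a *box RMDP*, $\mathcal U=\{u_\theta:\theta\in[0,1]^d\}$ for a given affine map $\theta\mapsto u_\theta$. A parameter may occur in many rows. The benchmarks of Engelen et al. have this form. In an *interval RMDP*, $\mathcal U$ consists of all transition functions whose entries lie in prescribed intervals. Algorithms receive rational data, with $\mathcal U$ given as a box or by linear inequalities.

**Regret and size.** Let $v_\pi(u)$ be the expected discounted reward of $\pi$ from $s_\iota$ under $u$, and let $v_*(u)=\sup_\pi v_\pi(u)$. A memoryless deterministic optimal policy can be computed in polynomial time (Puterman 1994). A *portfolio* is a nonempty finite set $\Pi$ of memoryless randomized policies. Put
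$$\mathrm{Rreg}(\Pi)=\sup_{u\in\mathcal U}\Big(v_*(u)-\max_{\pi\in\Pi}v_\pi(u)\Big),$$
$$\rho_k=\inf_{|\Pi|\le k}\mathrm{Rreg}(\Pi),\qquad N(\varepsilon)=\min\{|\Pi|:\mathrm{Rreg}(\Pi)\le\varepsilon\}.$$
As in Engelen et al., these quantities do not charge for identifying the best member online.

**Definition 2 (Improving sequence).** A sequence $(u_1,\pi_1),\dots,(u_n,\pi_n)$ is *$\varepsilon$-improving* if each $\pi_j$ is memoryless, deterministic, and optimal at $u_j$, and
$$v_{\pi_i}(u_j)<v_*(u_j)-\varepsilon\qquad\text{for all }i<j.$$

Such a sequence arises whenever we plan anew only in environments where every stored policy loses more than $\varepsilon$.

## 3 Portfolio Size

### 3.1 Convex Uncertainty

**Theorem 1 (Upper bound).** *There is an absolute constant $C_0$ such that, in every RMDP and for every $\varepsilon\in(0,2]$, every $\varepsilon$-improving sequence has length at most $(C_0^2d^2H/\varepsilon)^{d/2}$. Consequently,*
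$$\rho_k\le C_0^2\,d^2H\,k^{-2/d},$$
*and deterministic policies achieve this bound.*

*Proof sketch.* Suppose the first two derivatives of all policy values are bounded on a region. Then any two terms of an improving sequence in that region differ by order $\sqrt\varepsilon$ in location or in gradient. One linear combination of location and gradient detects both cases, which leaves room for $O(1/\varepsilon)^{d/2}$ terms. We cover $\mathcal U$ by $O(d^2H)^{d/2}$ such regions. They are ellipsoids defined by a sum of rescaled barrier functions, and they become thin where probabilities can vanish. See Appendix B. ∎

The theorem holds even when an adversary chooses the environments and their order. The next result shows that no more careful choice of policies improves the rate.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all $d,k\ge1$ and $H\ge2$, some acyclic box RMDP of dimension $d$ and horizon $H$ satisfies*
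$$\rho_k\ge c\,\min\{1/d,\ Hk^{-2/d}\}.$$
*It has $\mathrm{poly}(d,H,k^{1/d})$ states and actions, and its uncertain rows have two successors. The bound also holds for history-dependent members.*

*Proof sketch.* The policy forecasts a randomly selected parameter. The model then draws about $H$ samples of that parameter and scores the forecast. A small error $\Delta$ costs order $H\Delta^2$, so one policy serves only a small part of the box. See Appendix C. ∎

### 3.2 Interval Uncertainty

The lower bound reuses each parameter in many rows. Without such reuse, the horizon matters far less.

**Theorem 3.** *Every interval RMDP satisfies $\rho_k=O(d^4\log^2(H)\,k^{-2/d})$. For all $d$, $k$, and $H$, some acyclic interval RMDP satisfies $\rho_k=\Omega(k^{-2/d})$. Both constants are absolute.*

*Proof sketch.* Changing one probability by a small multiple of itself changes values only slightly, however often its row is visited. Dyadic cells in each uncertain entry therefore replace the ellipsoids. See Appendix D. ∎

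## 4 Portfolio Construction

### 4.1 Attaining the Optimal Rate

Theorem 1 applies to every order of environments, so we never need to find the realization of worst regret. It suffices to scan a net.

> **Algorithm 1: Portfolio by scanning**
>
> **Input:** an RMDP and a budget $k$.
>
> **Initialize:** put $m=\lfloor k^{1/d}\rfloor$ and $\varepsilon=C_0^2d^2H/m^2$. If $\varepsilon>2$, return any one deterministic policy. Otherwise start with $\Pi=\emptyset$.
>
> **Discretize:** compute $X\subseteq\mathcal U$ with $|X|\le k^2$, such that every realization is within $\ell_1$-distance $8d/m^2$, in every row, of some point of $X$.
>
> **Scan:** for each $u\in X$, if no member of $\Pi$ is within $\varepsilon$ of optimal at $u$, add a memoryless deterministic optimal policy for $u$.

**Theorem 4.** *Algorithm 1 runs in deterministic time polynomial in the input length and $k$. It returns at most $k$ policies with robust regret at most $8C_0^2d^2Hk^{-2/d}$.*

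*Proof sketch.* The added policies form an improving sequence, so there are at most $k$ of them. The net is a grid in coordinates adapted to $\mathcal U$. See Appendix E. ∎

### 4.2 Approximating the Smallest Portfolio

A particular instance may need far fewer policies than the worst case.

**Problem 1 (Minimum portfolio).** Given a box RMDP and $\varepsilon\in(0,1]$, find a portfolio of regret at most $\varepsilon$ and size $N(\varepsilon)$.

**Theorem 5.** *Fix $d$ and a rational $\eta\in(0,1)$. For a box RMDP with $d$ parameters and $\varepsilon\in(0,1]$, one can compute a portfolio $\Pi$ with*
$$\mathrm{Rreg}(\Pi)\le(1+\eta)\varepsilon,\qquad |\Pi|\le O_{d,\eta}\big(H^{d/2}(H/\varepsilon)^\eta\big)\cdot N(\varepsilon)$$
*in time polynomial in the input length, $H$, and $1/\varepsilon$.*

*Proof sketch.* Regret is an expected sum of nonnegative action gaps. On a small cell, this expectation can be taken under one fixed realization at a small relative error. Regret then becomes linear in the policy's occupancy measure. On the same cell, all value functions are close to polynomials of constant degree. We enumerate these polynomials, solve one linear program for each, and finish with set cover. See Appendix F. ∎

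The factor $H^{d/2}$ is necessary, even with almost unlimited slack in regret.

**Theorem 6.** *Fix $d\ge1$ and a rational $\eta\in(0,\frac12)$. For box RMDPs with $d$ parameters, values in $[0,1]$, and $H$ written in unary, it is NP-hard to distinguish the following cases:*

1. *one memoryless deterministic policy has robust regret at most $\eta$;*
2. *every portfolio of size at most $H^{d/2-\eta}$ has robust regret at least $1-\eta$.*

*Proof sketch.* A gadget checks the policy's answers in one of two modes. Passing either mode is easy, but passing both requires a satisfying assignment. The model samples its own parameters to read their binary digits, and each digit selects the mode of one copy of the gadget. See Appendix G. ∎

## 5 Conclusion

In the worst case, regret $\varepsilon$ needs $\Theta_d((H/\varepsilon)^{d/2})$ policies, regardless of the size of the state space. A portfolio of that size can be built in polynomial time. For boxes of fixed dimension, the loss from insisting on an efficient algorithm is essentially $H^{d/2}$.

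Our constants are large and not optimized. Three questions remain open: whether the factor $d^2$ in Theorem 1 is needed, what the exact logarithmic factor in Theorem 3 is, and whether Theorem 5 extends from boxes to all polytopes.

## Appendix A. Conventions and Primitives

A *terminal with payoff $z$* is an absorbing state with reward $(1-\gamma)z$. Acyclicity ignores the self-loops at terminals. In our constructions all other rewards are zero, and an undescribed action duplicates a described one.

Write $\mathcal U=\{u_\theta:\theta\in K\}$, where $K\subset\mathbb R^d$ is a convex body and $\theta\mapsto u_\theta$ is affine. We abbreviate $v_\pi(u_\theta)$ to $v_\pi(\theta)$. For a direction $h$, put $\dot u=u_{\theta+h}-u_\theta$. This array does not depend on $\theta$, and its rows sum to zero.

### A.1 Sensitivity of values

Fix a memoryless policy $\pi$ and $\theta\in K$. Let $P$ and $\dot P$ be the matrices that $\pi$ induces from $u_\theta$ and $\dot u$, and let $r$ be its reward vector. Define
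$$G=(I-\gamma P)^{-1},\qquad T_h=\gamma\dot PG,\qquad \|f\|=\big\|G|f|\big\|_\infty\quad(f\in\mathbb R^S).$$
Absolute values and squares of vectors are taken entrywise. The matrix $G$ is nonnegative with row sums $H$, so $\|r\|\le1$. The operator norm $\|T_h\|$ always refers to this norm.

Since $I-\gamma(P+\dot P)=(I-T_h)(I-\gamma P)$, for $\|T_h\|<1$ we have
$$v_\pi(\theta+h)=\sum_{j\ge0}(GT_h^jr)(s_\iota),\qquad |(GT_{h_1}\cdots T_{h_j}r)(s_\iota)|\le\prod_{i=1}^j\|T_{h_i}\|.\tag{1}$$
In particular, the first and second derivatives of $v_\pi$ along any $h$ are bounded in absolute value by $\|T_h\|$ and $2\|T_h\|^2$.

The value vectors at two realizations satisfy $V'-V=\gamma G(P'-P)V'$. This gives the simulation bound
$$|v_\pi(u)-v_\pi(u')|\le H\max_{s,a}\|u(s,a,\cdot)-u'(s,a,\cdot)\|_1,\tag{2}$$
which then also holds for $v_*$.

**Lemma 7 (Variance bound).** *Let $w$ be a transition function. Suppose that, with $0/0=0$, every row satisfies*
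$$\sum_{s'}\frac{\dot u(s,a,s')^2}{u_\theta(s,a,s')+w(s,a,s')/H}\le\chi.$$
*Then $\|T_h\|\le\sqrt{6H\chi}$ for every memoryless policy.*

*Proof.* By joint convexity of $x^2/y$, the hypothesis passes to the rows induced by $\pi$. Let $\|f\|\le1$ and $W=Gf$, so that $|W|\le1$ and $\gamma PW=W-f$. Put $\sigma^2=P(W^2)-(PW)^2$. Then
$$\gamma^2\sigma^2\le\gamma P(W^2)-(W-f)^2\le-(I-\gamma P)(W^2)+2|f|.$$
Applying $G$ gives $G(\gamma^2\sigma^2)\le2$.

The rows of $\dot P$ sum to zero, so
$$(\dot PW)(s)=\sum_{s'}\dot P(s,s')\big(W(s')-(PW)(s)\big).$$
By Cauchy–Schwarz, $(\dot PW)^2\le\chi(\sigma^2+4/H)$. Hence $G((T_hf)^2)\le6\chi$. A second application gives $(G|T_hf|)^2\le H\cdot G((T_hf)^2)\le6H\chi$. ∎

### A.2 Local packing

The next proof combines location and gradient, as in Minty (1962) and Bronshtein and Ivanov (1975).

**Lemma 8 (Packing).** *Let $Z\subseteq K$ be convex and contained in a unit ball of a Euclidean norm $|\cdot|$. Let $L\ge2$, and suppose $\|T_h\|\le L|h|$ for all $\theta\in Z$, all $h$, and all memoryless deterministic policies. For $\varepsilon\in(0,2]$, an $\varepsilon$-improving sequence has at most $(5L/\sqrt\varepsilon)^d$ terms in $Z$.*

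*Proof.* For a term $(\theta_j,\pi_j)$ in $Z$, write $v_j=v_{\pi_j}$. Let $g_j$ be the gradient of $v_j$ at $\theta_j$ for the given inner product. By (1), $|g_j|\le L$ and
$$|v_j(\theta)-v_j(\theta_j)-\langle g_j,\theta-\theta_j\rangle|\le L^2|\theta-\theta_j|^2\qquad(\theta\in Z).$$
For $i<j$, put $x=(g_j-g_i)/L$ and $y=L(\theta_j-\theta_i)$. The first bracket below exceeds $\varepsilon$ and the second is nonnegative, so
$$\varepsilon<[v_j(\theta_j)-v_i(\theta_j)]+[v_i(\theta_i)-v_j(\theta_i)]\le\langle x,y\rangle+2|y|^2.$$
The right side equals $\langle x+3y,y\rangle-|y|^2$, which is at most $|x+3y|^2/4$.

Thus the points $z_j=g_j/L+3L\theta_j$ are more than $2\sqrt\varepsilon$ apart. The balls of radius $\sqrt\varepsilon$ around them are disjoint and lie in one ball of radius $1+3L+\sqrt\varepsilon\le5L$. Comparing volumes proves the claim. ∎

## Appendix B. Proof of Theorem 1: The Upper Bound

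### B.1 A barrier adapted to the horizon

A *barrier* for a convex body is a standard self-concordant function $F$ on its interior that tends to infinity at the boundary. Its Hessian is positive definite. Write $|h|_x^F=(h^\top\nabla^2F(x)h)^{1/2}$. We use four facts. The first three are from Nesterov and Nemirovskii (1994). The fourth holds for their universal barrier, whose parameter is at most $d$ (Lee and Yue 2021).

- **(B1)** If $|h|_x^F\le1$, then $x+h$ lies in the body.
- **(B2)** If $|y-x|_x^F\le t<1$, then $(1-t)|h|_x^F\le|h|_y^F\le|h|_x^F/(1-t)$ for all $h$.
- **(B3)** Invertible affine substitutions preserve barriers. A sum of barriers with coefficients at least one is a barrier for the intersection of the bodies, provided it has an interior point.
- **(B4)** The body $K$ has a barrier $b$ with $\langle\nabla b(x),y-x\rangle\le d$ for all $x\in\operatorname{int}K$ and $y\in K$.

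Place the origin at the centroid of $K$. Choose the integer $J\ge1$ with $H\le2^J<2H$, and define
$$\lambda_m=1-2^{-m},\qquad \Psi(x)=\sum_{m=1}^J2^{J-m}\,b(\lambda_mx).$$
By (B3), $\Psi$ is a barrier for $K'=K/\lambda_J$. Moreover, $K\subset\operatorname{int}K'$ and $K'\subseteq2K$. We abbreviate $|h|_x^\Psi$ to $|h|_x$.

**Lemma 9.** *At every $\theta\in K$, every memoryless policy satisfies $\|T_h\|\le22\,|h|_\theta$.*

*Proof.* Let $\ell(x)=u_x(s,a,s')$ be one entry, and let $\dot\ell$ be its derivative along $h$. The function $\ell$ is affine and nonnegative on $K$. If $\ell(0)=0$, it vanishes identically. Otherwise put
$$q=\ell(\theta)+\ell(0)/H,\qquad t=q/\ell(0)\ge2^{-J}.$$
Let $m$ be the least positive integer with $2^{-m}\le t$. Then $m\le J$ and $2^m\le2+2/t$.

At $y=\lambda_m\theta$ we have $\ell(y)\le\ell(\theta)+2^{-m}\ell(0)\le2q$. By (B1) and nonnegativity, $|\dot\ell|\le\ell(y)|h|_y^b$. The $m$-th term of $\Psi$ gives $|h|_\theta^2\ge H2^{-m-2}(|h|_y^b)^2$. Therefore
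$$\frac{\dot\ell^2}{q}\le\frac{16\,q\,2^m}{H}|h|_\theta^2\le\frac{32\,(q+\ell(0))}{H}|h|_\theta^2.$$
Over one row, the numbers $q+\ell(0)$ sum to $2+1/H\le\frac52$. Lemma 7 thus applies with $w=u_0$ and $\chi=80|h|_\theta^2/H$, and $\sqrt{480}<22$. ∎

### B.2 Counting ellipsoids

**Lemma 10.** *The body $K$ is covered by at most $(80d\sqrt H)^d$ ellipsoids $\{x:|x-c|_c\le\frac12\}$ with centers $c\in K$.*

*Proof.* For $c\in K$, put $E_c=\{x:|x-c|_c\le\frac18\}$. Consider $n$ pairwise disjoint such ellipsoids, with union $\Omega$. Let $\omega_d$ be the volume of the standard unit ball. By (B2), the integral of $\sqrt{\det\nabla^2\Psi}$ over each $E_c$ is at least $(7/64)^d\omega_d$. Hence
$$n\,10^{-d}\omega_d\le\int_\Omega\sqrt{\det\nabla^2\Psi}.\tag{3}$$

*Bounding the gradient.* Let $\|\cdot\|_K$ be the gauge of $K$, and let $\sigma_K(z)=\max_{y\in K}\langle z,y\rangle$ be its support function. By (B4),
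$$\sigma_K(\nabla b(y))\le d+\langle\nabla b(y),y\rangle\le d+\|y\|_K\,\sigma_K(\nabla b(y)),$$
so $\sigma_K(\nabla b(y))\le d/(1-\|y\|_K)$.

Put $\delta(x)=1-\|x\|_{K'}$. By (B1), every $x\in\Omega$ lies in $\frac78K+\frac18K'$. It follows that
$$1-\|\lambda_mx\|_K\ge\max\{\tfrac782^{-m},\ \delta(x)\}\qquad(1\le m\le J).$$
At most $\log_2(1/\delta(x))$ indices have $2^{-m}>\delta(x)$. Over the other indices, $2^{-m}/\delta(x)$ sums to at most $2$. Thus, on $\Omega$,
$$\sigma_K(\nabla\Psi(x))\le2dH\sum_{m=1}^J\min\Big\{\frac87,\frac{2^{-m}}{\delta(x)}\Big\}\le4dH\ln\frac e{\delta(x)}.$$

*Bounding the integral.* Put $B=8dH$ and $\phi=\exp(\sigma_K(\nabla\Psi)/B)$. Then $\phi\le\sqrt{e/\delta}$ on $\Omega$, so
$$\int_\Omega\phi\le\sqrt e\,d\operatorname{vol}(K')\int_0^1\frac{t^{d-1}}{\sqrt{1-t}}\,dt\le2\sqrt e\,d\,2^d\operatorname{vol}(K)\le8^d\operatorname{vol}(K).$$
The map $\nabla\Psi$ is injective, and $\sigma_K$ is the gauge of the polar body $K^\circ$. Changing variables gives
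$$\int_\Omega\frac{\det\nabla^2\Psi}{\phi}\le\int_{\mathbb R^d}e^{-\sigma_K(z)/B}\,dz=B^d\,d!\operatorname{vol}(K^\circ).$$
For a body with centroid at the origin, the Blaschke–Santaló inequality states that $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\omega_d^2$ (Schneider 2014). By Cauchy–Schwarz, the integral in (3) is therefore at most
$$(8Bd)^{d/2}\omega_d=(8d\sqrt H)^d\omega_d.$$
Hence $n\le(80d\sqrt H)^d$.

*Covering.* Take a maximal disjoint family. For $x\in K$, the ellipsoid $E_x$ meets some member $E_c$ at a point $z$. Applying (B2) twice gives
$$|x-c|_c\le|z-c|_c+(8/7)^2|x-z|_x<\tfrac12.\qquad∎$$

*Proof of Theorem 1.* Let $Z$ be the intersection of $K$ with an ellipsoid from Lemma 10, centered at $c$. Use the norm $|\cdot|=2|\cdot|_c$. Then $Z$ lies in a unit ball, and (B2) gives $|h|_\theta\le|h|$ for $\theta\in Z$. By Lemma 9, Lemma 8 applies with $L=22$. An $\varepsilon$-improving sequence therefore has length at most
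$$(80d\sqrt H)^d\,(110/\sqrt\varepsilon)^d.$$
This is the claimed bound with $C_0=8800$.

The policies of a sequence that cannot be extended have robust regret at most $\varepsilon$. Take $\varepsilon=C_0^2d^2Hk^{-2/d}$. If this exceeds $2$, any single policy suffices. ∎

## Appendix C. Proof of Theorem 2: The Lower Bound

Let $p_x$ be the probability vector of the binomial distribution with $n$ trials and success probability $x$.

**Lemma 11.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge1$ and $x,y\in[\frac14,\frac34]$,*
$$\max_jp_x(j)\le\frac{c_1}{\sqrt n},\qquad \|p_x-p_y\|_2^2\ge\frac{c_2}{\sqrt n}\min\{1,n(x-y)^2\}.$$

*Proof.* By the Berry–Esseen theorem, the standardized distribution function of $p_x$ is within $O(1/\sqrt n)$ of the Gaussian one, uniformly in $x$. This gives the first bound. It also gives absolute constants $n_0$ and $c_3>0$ such that, for $n\ge n_0$, the set $I$ of outcomes in $[nx+\sqrt n,\,nx+2\sqrt n]$ has $p_x$-mass at least $c_3$.

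Assume $\Delta=x-y>0$. The function $j\mapsto\ln(p_y(j)/p_x(j))$ is affine with slope at most $-4\Delta$. Its value at $j=nx$ is $-n\,\mathrm{KL}(x\|y)\le0$. For $n\ge n_0$ we obtain
$$\sum_{j\in I}(p_x(j)-p_y(j))\ge c_3(1-e^{-4\Delta\sqrt n})\ge\tfrac{c_3}2\min\{1,\Delta\sqrt n\}.$$
Since $|I|\le2\sqrt n$, Cauchy–Schwarz gives the second bound. For $n<n_0$, use $n\Delta=\sum_jj(p_x(j)-p_y(j))\le n^{3/2}\|p_x-p_y\|_2$. ∎

**The model.** The parameter ranges over $[\frac14,\frac34]^d$, an affine image of the unit box. Put
$$n=\lfloor H\rfloor,\qquad m=\big\lceil\max\{6k^{1/d},\tfrac12\sqrt{nd}\}\big\rceil,\qquad X=\{\tfrac14+\tfrac j{2m}:0\le j\le m\}.$$
The initial state moves uniformly to one of $s_1,\dots,s_d$. At $s_i$ the actions are the forecasts $x\in X$. Forecast $x$ enters a chain that flips a coin of bias $\theta_i$ exactly $n$ times. The states of this chain record $i$, $x$, and the numbers of flips and heads.

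With $j$ heads, the chain ends in a terminal whose payoff is the quadratic score (Brier 1950)
$$f_x(j)=\frac{\mu+2p_x(j)-\|p_x\|_2^2}{3\mu},\qquad \mu=\max_{x\in X}\max_jp_x(j).$$
Since $\|p_x\|_2^2\le\mu$, the payoffs lie in $[0,1]$. The expected payoff of forecast $x$ is
$$\frac{\mu+\|p_{\theta_i}\|_2^2-\|p_x-p_{\theta_i}\|_2^2}{3\mu}.$$
It is discounted by $\gamma^{n+2}\ge1/16$.

**The regret of one policy.** Fix any policy, possibly history-dependent, and let $X_i$ be its random forecast at $s_i$. No coin precedes the forecast, so the law of $X_i$ does not depend on $\theta$. By Lemma 11, the regret at $\theta\in X^d$ is at least
$$\frac\kappa d\sum_{i=1}^d\mathbb E\min\{1,n(X_i-\theta_i)^2\}\tag{4}$$
for an absolute constant $\kappa>0$.

**Counting.** Put $\alpha=n/(4m^2)\le1/d$. Suppose the policy has regret below $\kappa\alpha/4$ at both $\theta,\theta'\in X^d$, and put $z=2m(\theta-\theta')\in\mathbb Z^d$. We have $\min\{1,(a+b)^2\}\le2\min\{1,a^2\}+2\min\{1,b^2\}$, so (4) gives
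$$\sum_i\min\{1,\alpha z_i^2\}<\alpha d\le1.$$
No term is truncated, and hence $\|z\|_1\le\|z\|_2^2<d$. The number of such integer vectors is at most $\sum_{z\in\mathbb Z^d}2^{d-\|z\|_1}=6^d$.

Each policy thus has regret below $\kappa\alpha/4$ at no more than $6^d$ grid points. There are $(m+1)^d>6^dk$ grid points, so any $k$ policies miss one. Finally,
$$\alpha\ge\min\Big\{\frac1{4d},\frac n{576\,k^{2/d}}\Big\}$$
and $n\ge H/2$. This proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3: Interval Uncertainty

Let $e$ range over the $D$ entries that are not constant on $\mathcal U$. Consider a row with $j>0$ such entries. Then $j\ge2$, and at a relative interior point all $j$ lie strictly inside their intervals. The row therefore contributes dimension $j-1$. It follows that $D\le2d$.

**Lemma 12.** *At a realization $u$, every memoryless deterministic policy satisfies*
$$\|T_h\|\le4\sum_e\frac{|\dot u_e|}{u_e+1/H}.$$

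*Proof.* Let $\|f\|\le1$ and $W=Gf$. Fix a state $s$, and let $\tau\ge0$ be its hitting time. Put
$$z(s')=\mathbb E_{s'}[\gamma^\tau],\qquad y(s')=\mathbb E_{s'}\sum_{t<\tau}\gamma^t|f(s_t)|.$$
Decomposing runs at their visits to $s$ gives
$$G(s',s)=z(s')G(s,s),\qquad G(s,s)=\frac1{1-\gamma(Pz)(s)},$$
$$G(s,s)\,\gamma(Py)(s)\le(G|f|)(s)\le1,\qquad |W(s')-W(s)|\le y(s')+1-z(s').$$
Consequently,
$$\gamma G(s,s)\sum_{s'}P(s,s')|W(s')-W(s)|\le2.$$
Also $G(s,s)\le H$ and $|W|\le1$. For every $s'$ we therefore have
$$\gamma G(s,s)\,\big(P(s,s')+1/H\big)\,|W(s')-W(s)|\le4.$$
The rows of $\dot P$ sum to zero and $G(s',s)\le G(s,s)$, so
$$\|T_hf\|\le\sum_{s,s'}\gamma G(s,s)\,|\dot P(s,s')|\,|W(s')-W(s)|.$$
The last two inequalities give the claim. ∎

**Upper bound.** Group realizations by the vector $(\lfloor\log_2(Hu_e+1)\rfloor)_e$. The groups are convex. They are determined by membership in $n\le D\log_2(H+1)$ half-spaces of $\mathbb R^d$, so there are at most $\sum_{i\le d}\binom ni\le(n+1)^d$ of them.

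In one group, fix a realization $w$ and put
$$|h|^2=\frac1D\sum_e\Big(\frac{\dot u_e}{w_e+1/H}\Big)^2.$$
Each $u_e+1/H$ varies by a factor less than two on the group. The group thus lies in the unit ball around $w$, and Lemma 12 gives $\|T_h\|\le8D|h|$ there.

By Lemma 8, an $\varepsilon$-improving sequence has length at most $(40D(n+1)/\sqrt\varepsilon)^d$. Since $D(n+1)=O(d^2\log H)$, the bound on $\rho_k$ follows as in Theorem 1.

**Lower bound.** Use the model of Appendix C with $m=\lceil6k^{1/d}\rceil$, and replace its chains as follows. For each $i$, a single coin state moves to payoff $1$ with probability $\theta_i$ and to payoff $0$ otherwise. Forecast $x$ at $s_i$ enters this coin state with probability $x/2$. With probability $(1-x^2)/4$ it enters a state that moves surely to payoff $1$. Otherwise it ends with payoff $0$.

This is an interval RMDP. Forecast $x$ has expected payoff $(1+\theta_i^2-(x-\theta_i)^2)/4$, discounted by $\gamma^3$. Thus (4) holds with $n=1$ and no truncation. The counting argument no longer needs $\alpha\le1/d$, and it gives $\rho_k=\Omega(m^{-2})$. ∎

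## Appendix E. Proof of Theorem 4: Polynomial-Time Construction

Linear programming gives a point $u_0\in\mathcal U$, the affine hull of $\mathcal U$, and its dimension. Awerbuch and Kleinberg (2008) show that polynomially many linear optimizations over a compact set spanning a $d$-dimensional space yield $d$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. Apply this to $\mathcal U-u_0$, using vertex solutions, to obtain $y_1,\dots,y_d$. Every row of each $y_i$ has $\ell_1$-norm at most $2$.

Cut the coefficient cube $[-2,2]^d$ into $m^{2d}\le k^2$ cubes of side $4/m^2$. For each, use a linear program to find a realization with coefficients in that cube, if one exists. These realizations form $X$. Two realizations from one cube differ by at most $8d/m^2$ in every row.

Assume $\varepsilon\le2$, since the other case is immediate. The scan builds an $\varepsilon$-improving sequence, so Theorem 1 gives $|\Pi|\le m^d\le k$. The regret is at most $\varepsilon$ on $X$. By (2), it is at most $\varepsilon+16dH/m^2\le2\varepsilon$ on $\mathcal U$. Since $m\ge k^{1/d}/2$, the stated bound follows.

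The scan solves at most $k^2$ MDPs and performs at most $k^3$ policy evaluations, all on data of polynomial bit length. ∎

## Appendix F. Proof of Theorem 5: Approximating the Smallest Portfolio

Constants in this appendix may depend on $d$ and $\eta$. Put $\beta=\eta/10$ and $\Lambda=H/\varepsilon$. Let $q$ be the least integer with
$$q\ge\max\{2,\Lambda^{\eta/(2d)}\}\qquad\text{and}\qquad4H(1+\beta)^{1-q}\le\beta\varepsilon.$$
Then $q=O(\Lambda^{\eta/(2d)})$.

Let $\delta$ be the largest power of two that is at most $\beta\varepsilon/(4dH)$. Let $X$ be the grid of spacing $\delta$ in $[\delta,1-\delta]^d$, so that $|X|=O(\Lambda^d)$. Each row of $\partial_iu$ is a difference of two distributions and has $\ell_1$-norm at most $2$. By (2), the regret of a portfolio on $[0,1]^d$ exceeds its regret on $X$ by at most $\beta\varepsilon$.

### F.1 Cells

Split $[\delta,1-\delta]$ into the dyadic blocks $[t,2t]\subseteq[\delta,\frac12]$ and their mirror images. Cut each block into the fewest equal intervals of length at most
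$$\frac{\min\{t,\sqrt{t/H}\}}{4dq}.$$
This gives $O(q(\sqrt H+\log\Lambda))$ intervals. A *cell* is a product of $d$ of them, so the number of cells is
$$M=O\big(H^{d/2}\Lambda^{\eta/2}\log^d\Lambda\big).$$

If $\theta_i$ lies in a block of scale $t$, then both $\theta\pm te_i$ lie in the box. Nonnegativity gives $|\partial_iu|\le u_\theta/t$ entrywise. Hence $\sum_{s'}(\partial_iu)^2/u_\theta\le2/t$ in every row.

Let $\theta$ lie in a cell with edge vectors $h_1,\dots,h_d$. Lemma 7 now gives
$$\|T_{h_i}\|\le\frac1{dq}.\tag{5}$$
If $\theta+h$ lies in the same cell, the triangle inequality gives, in every row,
$$|\dot u|\le\frac{u_\theta}{4q},\qquad \sum_{s'}\frac{\dot u^2}{u_\theta}\le\frac1{8q^2H}.\tag{6}$$

For a cost function $g:S\times A\to[0,2]$, let $J_\theta(\pi,g)$ be the expected discounted cost of $\pi$ under $u_\theta$.

**Lemma 13 (Change of realization).** *If $\theta$ and $\theta'$ lie in one cell, then $J_{\theta'}(\pi,g)\le(1+\beta)J_\theta(\pi,g)+\beta\varepsilon$ for all $\pi$ and $g$.*

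*Proof.* By (6), both realizations have the same supports. Let $L_t$ be the likelihood ratio of $\theta'$ to $\theta$ for the first $t$ transitions. Each step multiplies it by some $1+\xi$. Under $\theta$, given the past and the action, (6) shows that $\xi$ has mean zero, $|q\xi|\le1$, and second moment at most $1/(8q^2H)$.

Since $(1+\xi)^q\le e^{q\xi}\le1+q\xi+q^2\xi^2$, we obtain
$$\sum_t\gamma^t\,\mathbb E_\theta L_t^q\le\sum_t\gamma^t\Big(1+\frac1{8H}\Big)^t\le2H.$$
Now use $L_t\le(1+\beta)+(1+\beta)^{1-q}L_t^q$ to get
$$J_{\theta'}(\pi,g)=\sum_t\gamma^t\,\mathbb E_\theta[L_t\,g(s_t,a_t)]\le(1+\beta)J_\theta(\pi,g)+4H(1+\beta)^{1-q}.\qquad∎$$

**Lemma 14 (Few value profiles).** *For each cell $Z$, one can list $O(\varepsilon^{-O(1)})$ polynomials such that, for every memoryless $\pi$, one of them is within $\beta\varepsilon$ of $v_\pi$ throughout $Z$.*

*Proof.* Write the points of $Z$ as $c+\sum_ix_ih_i$, with $c$ a corner and $x\in[0,1]^d$. By (1) and (5), the degree-$j$ coefficients of $v_\pi$ in $x$ have absolute sum at most $q^{-j}$. Truncate at the constant degree
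$$m=\lceil2d/\eta\rceil+\lceil\log_2(2/\beta)\rceil.$$
The error is at most $q^{-m}\le\beta\varepsilon/2$. There remain $n=\binom{m+d}d$ coefficients, all in $[-1,1]$. Rounding them toward zero to multiples of $\beta\varepsilon/(2n)$ costs at most another $\beta\varepsilon/2$. List all polynomials with such coefficients. ∎

### F.2 The algorithm

For $\theta\in X$, compute the optimal value vector $V_\theta^*$ and the action gaps
$$g_\theta(s,a)=V_\theta^*(s)-R(s,a)-\gamma\sum_{s'}u_\theta(s,a,s')V_\theta^*(s')\in[0,2].$$
Telescoping gives the performance-difference identity (Kakade and Langford 2002), which Rigter, Lacerda, and Hawes (2021) also use for regret:
$$v_*(\theta)-v_\pi(\theta)=J_\theta(\pi,g_\theta).\tag{7}$$

For each cell $Z$, with corner $c$, and each listed polynomial $Q$, put
$$X_{Z,Q}=\{\theta\in X\cap Z:\ v_*(\theta)-Q(\theta)\le(1+\beta)\varepsilon\}.$$
Seek a memoryless randomized policy with
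$$J_c(\pi,g_\theta)\le(1+5\beta)\varepsilon\qquad\text{for all }\theta\in X_{Z,Q}.\tag{8}$$
All these constraints use the single realization $u_c$. They are linear in its discounted occupancy measures. These measures form an explicit polytope, and each is realized by a memoryless randomized policy (Puterman 1994). Thus (8) is a linear program.

Keep the sets $X_{Z,Q}$ whose program is feasible. Cover $X$ by kept sets using greedy set cover, and return the corresponding policies. Every step takes polynomial time.

**Size.** Let $\pi$ be a member of a portfolio of size $N(\varepsilon)$ and regret at most $\varepsilon$. For a cell $Z$, let $Q$ approximate $v_\pi$ as in Lemma 14. Then $X_{Z,Q}$ contains every point of $X\cap Z$ where $\pi$ has regret at most $\varepsilon$. Moreover, $\pi$ has regret at most $(1+2\beta)\varepsilon$ on all of $X_{Z,Q}$. By (7) and Lemma 13, $\pi$ satisfies (8).

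Hence $X$ is covered by at most $M\cdot N(\varepsilon)$ kept sets. Greedy set cover loses a factor of at most $1+\ln|X|=O(\log\Lambda)$ (Chvátal 1979). The output has size $O(H^{d/2}\Lambda^\eta)\cdot N(\varepsilon)$.

**Regret.** By Lemma 13 and (7), a solution of (8) has regret at most
$$(1+\beta)(1+5\beta)\varepsilon+\beta\varepsilon\le(1+8\beta)\varepsilon$$
on $X_{Z,Q}$. Passing from $X$ to the box adds at most $\beta\varepsilon$. The total is at most $(1+\eta)\varepsilon$. ∎

## Appendix G. Proof of Theorem 6: Hardness of Approximation

We reduce from 3-SAT. Let $\varphi$ have $n$ variables and literal occurrences in total. Instances with $n$ below a constant are decided directly.

### G.1 A two-mode verifier

The verifier adapts the clause and consistency checks of Engelen et al. (2026), with the roles exchanged: here the policy supplies the answers and the environment selects the check.

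It has an entry state, one state per variable with actions $0$ and $1$, and one state per literal occurrence with actions *yes* and *no*. A *table* fixes one action at every state. The successors depend on a mode.

- **Mode 0** scans the clauses in order. Within a clause it visits the occurrences until one answers *yes*, and then moves to the next clause. It fails if a whole clause answers *no*.
- **Mode 1** scans the variables in order. After the choice at a variable state, it visits every occurrence that this choice makes false. It fails if one answers *yes*.

A scan that ends without failing *passes*. In each mode, the next state depends only on the current state and action, and no state is visited twice. In mode 0, the unused variable states lead to failure.

Always answering *yes* passes mode 0, and always answering *no* passes mode 1. If a table passes both, then each clause has an occurrence answering *yes*, and that occurrence is true under the table's assignment. Conversely, given a satisfying assignment, answering *yes* exactly at the true occurrences passes both modes. Thus some table passes both modes if and only if $\varphi$ is satisfiable.

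Let $m=2^\ell$ be the least power of two with $m\ge n^{d/\eta}$. Connect $d\ell$ copies of the verifier in series, indexed by $(i,b)\in[d]\times[\ell]$. Passing the last copy *wins*, with payoff $1$. Any failure has payoff $0$. For $j\in\{0,\dots,m-1\}^d$, the *ideal environment $j$* runs copy $(i,b)$ in the mode given by bit $b$ of $j_i$.

Every ideal environment is won by some table. If $\varphi$ is satisfiable, one table wins them all. If it is unsatisfiable, no table wins two, since two environments disagree on the mode of some copy.

For a memoryless randomized $\pi$, let $p_\pi(j)$ be its winning probability in environment $j$. No state is visited twice, so $p_\pi(j)$ is the winning probability of a table drawn independently from $\pi$ at every state. For unsatisfiable $\varphi$, it follows that
$$\sum_jp_\pi(j)\le1.\tag{9}$$

### G.2 Reading the mode from the parameters

Put
$$E=d+d\ell(n+1),\qquad t=\lceil64Em^2/\eta\rceil,\qquad H=\lceil8Et/\eta\rceil.$$
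The *grid values* are $(a+\frac12)/m$ for $a=0,\dots,m-1$. An *estimate* of $\theta_i$ is the fraction of heads in $t$ fresh flips of a coin of bias $\theta_i$, counted by $O(t^2)$ states. It is *accurate* if its error is below $1/(8m)$. By Chebyshev's inequality, an estimate is inaccurate with probability at most $16m^2/t\le\eta/(4E)$.

The box RMDP has two phases.

1. It estimates each coordinate once. If some estimate is at distance at least $1/(4m)$ from every grid value, the run wins immediately.
2. It then runs the series of verifiers. After each action in copy $(i,b)$, it takes a fresh estimate of $\theta_i$ and rounds it to a nearest grid value. Bit $b$ of that value's index is the mode used to choose the successor.

The counting states record the preceding verifier state and action. The verifier states record nothing about past estimates. The model and $H$ are polynomial in $n$.

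With probability at least $1-\eta/4$, none of the first $E$ estimates is inaccurate. On this event, there are two cases.

- If some $\theta_i$ is at distance at least $3/(8m)$ from every grid value, the first phase wins.
- Otherwise $\theta$ is within $3/(8m)$ of the grid point of some index $j$ in every coordinate. The run then either wins in the first phase or follows ideal environment $j$. If $\theta$ equals that grid point, the first phase does not win.

In both cases the run ends after at most $E$ estimates and $E(t+2)\le2Et$ steps. Its discount is at least $1-2Et/H\ge1-\eta/4$.

### G.3 Correctness

Suppose $\varphi$ is satisfiable. The table that wins all ideal environments has value at least $(1-\eta/4)^2\ge1-\eta/2$ at every $\theta\in[0,1]^d$. Its robust regret is at most $\eta$.

Suppose $\varphi$ is unsatisfiable. At the grid point of index $j$, the optimal value is at least $1-\eta/2$, while $\pi$ has value at most $p_\pi(j)+\eta/4$. Let $|\Pi|\le\eta m^d/4$. By (9) and averaging, some $j$ satisfies $\sum_{\pi\in\Pi}p_\pi(j)\le\eta/4$. Every member has value at most $\eta/2$ there, so $\mathrm{Rreg}(\Pi)\ge1-\eta$.

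Finally, $H=O((n\ell m)^2)$, $m^{2\eta}\ge n^{2d}$, and $\ell=O(\log n)$. For large $n$ this gives
$$H^{d/2-\eta}=O\big((\ell/n)^dm^d\big)\le\eta m^d/4.$$
Satisfiable formulas therefore yield case 1 of Theorem 6, and unsatisfiable formulas yield case 2. ∎
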